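# A Short Proof of the Error Exponents of Low Complexity Tests for Statistical Sequence Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (arXiv:2608.10455) proposed four low complexity tests for statistical sequence matching and bounded their error exponents and expected stopping times, for discrete and for continuous sequences. We give one short, self-contained proof of all four theorems. The proof counts how often a pairwise score falls on the wrong side of a threshold, and its only probabilistic tools are the inequalities of Markov and Jensen. For continuous sequences, it improves the constants 64 and 128 in the exponents to 24 and 96. For discrete sequences, two printed formulas need correction. The original paper gives two expressions for its first exponent as equivalent: we prove the bound for one, show that it is exact under full support, and give a counterexample to the other. We also restore a necessary alphabet-size factor in the stopping time conditions.

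## I. Introduction

Unnikrishnan [2] introduced statistical sequence matching as a model of de-anonymization. Two databases of i.i.d. sequences are observed, and one must find the pairs of sequences that share an unknown generating distribution. The fixed-length tests of [2], [3] and the sequential tests of [4] do so by comparing all candidate matchings.

Zhou [1] instead computes one score per pair, and then sorts or thresholds the scores. This gives four tests, since the number of matches may be known or unknown and the sample size may be fixed or chosen sequentially. Theorems 1–4 of [1] bound their performance.

The proof in [1], the only one we know of, works through the tests, alphabets and error events separately. For discrete sequences, it sums over constrained families of type classes. For continuous sequences, it imports three estimates based on McDiarmid's inequality from a companion paper. We show that one elementary lemma can replace nearly all of this work.

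### A. Main Contributions

We first treat a known number of matches. We introduce two counts: how often a matched pair scores too high, and how often an unmatched pair scores too low. On every sample path, these counts bound both the waiting time and the error indicator of the sequential test. The fixed-length MMD test is handled by placing a threshold halfway between the matched and unmatched means, so no concentration inequality for a difference of scores is needed. The fixed-length discrete test takes one more use of Markov's inequality.

We then treat an unknown number of matches, which needs no new estimate. The same two counts bound the waiting time and all three errors. The fixed-length test and the case of no match are special cases.

Our statements are those of [1], with better constants for continuous sequences and with three qualifications.

1. The discrete exponent in [1, Theorem 1] is written in two ways, Eqs. (21) and (28) of [1], which are described there as equivalent. They are not, and the theorem is false with Eq. (21). We prove it with Eq. (28), which is the exact exponent for distributions of full support.
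2. The function $g$ in the stopping time conditions of [1] omits the factor $|\mathcal X|$ that its derivation produces, and the conditions are insufficient for large alphabets. We use the factor $|\mathcal X|-1$, which gives the printed $g$ for binary alphabets.
3. We make explicit two assumptions used in the proofs of [1]: the geometric series must converge, and an MMD threshold must lie below the smallest unmatched mean for the corresponding rate to be positive.

The Appendix justifies these changes. It is not used in the proofs.

### B. Related Studies

The ingredients are classical. The discrete score goes back to Gutman [5], and its variational form is used in the same way in [1]. The moment in (9) below is bounded by Shtarkov's sum [6]; see Guo and Richardson [7] for sharper estimates. Writing a U-statistic as an average over permutations is due to Hoeffding [8, Section 5]. Gretton *et al.* [9, Theorem 10] applied his bound to MMD with equal sample sizes. We reprove both estimates in a few lines.

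Counting the deviations of an estimator is an idea found in Hsu and Robbins [10] and in Hjort and Fenstad [11]. The tests, their error events and the geometric series come from [1]. Similar low complexity tests for outlier detection appear in [12], [13]. Our contribution is the reduction of the four theorems to these elementary facts, together with the corrections above.

### C. Organization for the Rest of the Paper

Section II describes the model. Sections III and IV state the theorems, and Sections V and VI contain their complete proofs. Section VII concludes.

## II. Problem Formulation

### Notation

Logarithms are natural, $D$ is the KL divergence, $H$ is entropy, $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The type of a sample is its empirical distribution. We use the conventions $\min\emptyset=\infty$ and $0\cdot\infty=0$. For a probability $p$ depending on $N$, write
$$\operatorname{ex}(p):=\liminf_{N\to\infty}-\frac1N\log p .$$

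### A. Case of Known Number of Matches

Fix integers $M_1\ge M_2\ge1$ and reals $\alpha,\beta>0$. There are mutually independent sequences $X_i$, $i\in[M_1]$, and $Y_j$, $j\in[M_2]$, on an alphabet $\mathcal X$. The sequence $X_i$ is i.i.d. with law $P_i$, and $Y_j$ is i.i.d. with law $Q_j$. Within each database the laws are distinct. At time $n$, we have seen $\xi_n=\lceil\alpha n\rceil$ symbols of each $X_i$ and $\chi_n=\lceil\beta n\rceil$ symbols of each $Y_j$.

The laws are fixed throughout and are unknown to the test. Put
$$\mathcal A:=\{(i,j):P_i=Q_j\},\qquad K:=|\mathcal A|,\qquad \bar K:=M_1M_2-K .$$
A test stops at a time $\tau$ and outputs a set of pairs $\hat{\mathcal A}$. Events involving $\hat{\mathcal A}$ are understood to include $\tau<\infty$. When $K\ge1$ is known, the mismatch probability is $\theta:=\mathbb P\{\hat{\mathcal A}\ne\mathcal A\}$.

### B. Case of Unknown Number of Matches

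If $\mathcal A=\emptyset$, the false alarm probability is $\eta:=\mathbb P\{\hat{\mathcal A}\neq\emptyset\}$. If $\mathcal A\ne\emptyset$, the mismatch and false reject probabilities are
$$\bar\theta:=\mathbb P\{\hat{\mathcal A}\notin\{\mathcal A,\emptyset\}\},\qquad \zeta:=\mathbb P\{\hat{\mathcal A}=\emptyset\}.$$

## III. Main Results for Known Number of Matches

### A. Scoring Functions

For each kind of alphabet, we define a score $S_{ij}(n)$, two rates $a(\lambda),b(\lambda)$ for thresholds $\lambda\ge0$, and a correction term $g(n)$.

*1) GJS Divergence.* Let $\mathcal X$ be finite. For weights $u,v>0$ and distributions $\Omega,\Psi$, let $R=(u\Omega+v\Psi)/(u+v)$. The generalized Jensen–Shannon divergence is
$$G_{u,v}(\Omega,\Psi):=uD(\Omega\|R)+vD(\Psi\|R)=\min_W\big(uD(\Omega\|W)+vD(\Psi\|W)\big). \tag{1}$$
The second equality holds because replacing $R$ by $W$ adds $(u+v)D(R\|W)$. It shows that $G$ is nondecreasing in $u$ and $v$. Also, $G=(u+v)H(R)-uH(\Omega)-vH(\Psi)$ is jointly continuous in its four arguments.

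Let $\hat P_i,\hat Q_j$ be the types observed at time $n$. The score is
$$S_{ij}(n):=G_{\xi_n/n,\,\chi_n/n}(\hat P_i,\hat Q_j).$$
Define
$$
\begin{aligned}
a(\lambda)&:=\lambda,\\
b(\lambda)&:=\min_{(i,j)\notin\mathcal A}\ \min_{\Omega,\Psi:\ G_{\alpha,\beta}(\Omega,\Psi)\le\lambda}\big(\alpha D(\Omega\|P_i)+\beta D(\Psi\|Q_j)\big),\\
g(n)&:=(|\mathcal X|-1)\,\frac{\log(\alpha n+2)+\log(\beta n+2)}{n}.
\end{aligned}\tag{2}
$$
The function $g$ is nonincreasing and tends to zero. In [1], the rate $b$ is called $E^{\rm s}_{\mathcal A}$ when $\mathcal A\neq\emptyset$ and $E_{\rm fa}$ when $\mathcal A=\emptyset$. The minimum is attained, so $b(\lambda)>0$ exactly when $\lambda<\min_{(i,j)\notin\mathcal A}G_{\alpha,\beta}(P_i,Q_j)$.

*2) Maximum Mean Discrepancy.* Let $\mathcal X$ be continuous, and let $\kappa$ be a characteristic kernel with $0\le\kappa\le\Theta$. For independent $X,X'\sim P$ and $Y,Y'\sim Q$, put
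$$\mathrm{MMD}^2(P,Q):=\mathbb E\big[\kappa(X,X')+\kappa(Y,Y')-2\kappa(X,Y)\big].$$
This is zero if $P=Q$ and positive otherwise. Writing $x_l,y_l$ for the observed symbols of $X_i,Y_j$, the score is
$$S_{ij}(n):=\frac{\sum_{l\ne l'}\kappa(x_l,x_{l'})}{\xi_n(\xi_n-1)}+\frac{\sum_{l\ne l'}\kappa(y_l,y_{l'})}{\chi_n(\chi_n-1)}-\frac{2\sum_{l,l'}\kappa(x_l,y_{l'})}{\xi_n\chi_n}.$$
It is used only at times with $\xi_n,\chi_n\ge2$. Let $\Delta:=\min_{(i,j)\notin\mathcal A}\mathrm{MMD}^2(P_i,Q_j)>0$, and define
$$c:=\frac{\min\{\alpha,\beta\}}{24\Theta^2},\qquad a(\lambda):=c\lambda^2,\qquad b(\lambda):=c(\Delta-\lambda)_+^2,\qquad g(n):=0. \tag{3}$$
The rate $E(\lambda)$ of [1] is $a(\lambda)$ with 64 in place of 24. For $\lambda\le\Delta$, the rates $E^{\rm s,c}_{\mathcal A}$ and $E^{\rm c}_{\rm fa}$ of [1] are $b(\lambda)$ with the same replacement.

### B. Fixed-Length Test

The test $\Phi_{\rm f}$ [1, Algorithm 1] outputs the $K$ pairs with the smallest scores at time $N$, breaking ties arbitrarily. We assume here that $\bar K\ge1$, since otherwise the test cannot err.

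For finite $\mathcal X$ and a tuple of distributions $z=(\Omega_1,\dots,\Omega_{M_1},\Psi_1,\dots,\Psi_{M_2})$, define its cost and its margin by
$$J(z):=\alpha\sum_iD(\Omega_i\|P_i)+\beta\sum_jD(\Psi_j\|Q_j),$$
$$\mu_{u,v}(z):=\min_{(i,j)\notin\mathcal A}G_{u,v}(\Omega_i,\Psi_j)-\max_{(i,j)\in\mathcal A}G_{u,v}(\Omega_i,\Psi_j).$$
The exponent in [1, Eq. (28)] is
$$E^{\rm f}:=\min\{J(z):\mu_{\alpha,\beta}(z)\le0\}. \tag{4}$$
It is positive, because the minimum is attained and $J$ vanishes only at the true tuple, whose margin is positive.

**Theorem 1.** *The test $\Phi_{\rm f}$ satisfies the following.*

- *For finite $\mathcal X$, $\operatorname{ex}(\theta)\ge E^{\rm f}$.*
- *For continuous $\mathcal X$, $\operatorname{ex}(\theta)\ge\dfrac{\min\{\alpha,\beta\}\Delta^2}{96\Theta^2}$.*

The proof is in Section V-B. The continuous bound in [1] has 128 in place of 96.

### C. Sequential Test

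The test $\Phi_{\rm s}$ [1, Algorithm 2] has parameters $\lambda\ge0$ and $N\ge2$. It stops at the first $n\ge N-1$ at which at least $K$ scores are smaller than $\lambda$. It then outputs the $K$ pairs with the smallest scores.

For $r>g(N-1)$, put
$$\rho_N(r):=\sum_{n\ge N-1}e^{-n(r-g(N-1))}=\frac{e^{-(N-1)(r-g(N-1))}}{1-e^{-(r-g(N-1))}}, \tag{5}$$
and put $\rho_N(r):=\infty$ otherwise.

**Theorem 2.** *For either kind of alphabet, the test $\Phi_{\rm s}$ satisfies*
$$\mathbb E[\tau]\le N-1+K\rho_N(a(\lambda)),\qquad \operatorname{ex}(\theta)\ge b(\lambda).$$
*In particular, $\mathbb E[\tau]\le N$ whenever $K\rho_N(a(\lambda))\le1$.*

The proof is in Section V-C. Since $\rho_N$ is nonincreasing, our larger MMD rates also weaken the conditions on $N$ in [1], both here and in Theorem 4.

## IV. Main Results for Unknown Number of Matches

### A. Fixed-Length Test

The test $\Phi^{\rm u}_{\rm f}$ [1, Algorithm 3] outputs $\{(i,j):S_{ij}(N)\le\lambda\}$.

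**Theorem 3.** *For either kind of alphabet, the test $\Phi^{\rm u}_{\rm f}$ satisfies the following.*

- *If $\mathcal A=\emptyset$, then $\operatorname{ex}(\eta)\ge b(\lambda)$.*
- *If $\mathcal A\ne\emptyset$, then $\operatorname{ex}(\bar\theta)\ge\min\{a(\lambda),b(\lambda)\}$ and $\operatorname{ex}(\zeta)\ge a(\lambda)$.*

### B. Sequential Test

The test $\Phi^{\rm u}_{\rm s}$ [1, Algorithm 4] has parameters $0\le\lambda_1\le\lambda_2$ and $N\ge2$. It stops at the first $n\ge N-1$ at which no score lies in $(\lambda_1,\lambda_2]$. It then outputs $\{(i,j):S_{ij}(\tau)\le\lambda_1\}$.

**Theorem 4.** *For either kind of alphabet, the test $\Phi^{\rm u}_{\rm s}$ satisfies*
$$\mathbb E[\tau]\le N-1+K\rho_N(a(\lambda_1))+\bar K\rho_N(b(\lambda_2)). \tag{6}$$
*In particular, $\mathbb E[\tau]\le N$ whenever the last two terms sum to at most one. Moreover:*

- *If $\mathcal A=\emptyset$, then $\operatorname{ex}(\eta)\ge b(\lambda_1)$.*
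- *If $\mathcal A\ne\emptyset$, then $\operatorname{ex}(\bar\theta)\ge\min\{a(\lambda_2),b(\lambda_1)\}$ and $\operatorname{ex}(\zeta)\ge a(\lambda_2)$.*

Theorems 3 and 4 are proved in Section VI.

## V. Proofs for Known Number of Matches

### A. One Lemma and Two Counts

This subsection applies to every $\mathcal A$, including the empty set.

**Lemma 1.** *For every $\lambda\ge0$ and every time $n$,*
$$\mathbb P\{S_{ij}(n)\ge\lambda\}\le e^{-n(a(\lambda)-g(n))}\qquad\text{if }(i,j)\in\mathcal A, \tag{7}$$
$$\mathbb P\{S_{ij}(n)\le\lambda\}\le e^{-n(b(\lambda)-g(n))}\qquad\text{if }(i,j)\notin\mathcal A. \tag{8}$$

*Proof.* Write $S=S_{ij}(n)$.

*1) Discrete Observed Sequences.* Let $Z$ be an i.i.d. sample of length $m$ from $P$, with type $\hat T$. Then $e^{mD(\hat T\|P)}=\hat T^m(Z)/P^m(Z)$. This is at most the sum of $T^m(Z)/P^m(Z)$ over all types $T$. Each such ratio has mean at most one, and a type is determined by $|\mathcal X|-1$ letter counts. Hence
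$$\mathbb E\,e^{mD(\hat T\|P)}\le(m+1)^{|\mathcal X|-1}. \tag{9}$$

Put $C:=\frac{\xi_n}{n}D(\hat P_i\|P_i)+\frac{\chi_n}{n}D(\hat Q_j\|Q_j)$. By (9) and independence, $\mathbb E\,e^{nC}\le e^{ng(n)}$. Markov's inequality gives
$$\mathbb P\{C\ge r\}\le e^{-n(r-g(n))}.$$
For a matched pair, taking $W=P_i=Q_j$ in (1) gives $S\le C$, which proves (7). For an unmatched pair, $S\le\lambda$ implies $G_{\alpha,\beta}(\hat P_i,\hat Q_j)\le\lambda$, and hence $C\ge b(\lambda)$ by (2). Both steps use $\xi_n/n\ge\alpha$ and $\chi_n/n\ge\beta$. This proves (8).

*2) Continuous Observed Sequences.* Let $d=\mathrm{MMD}^2(P_i,Q_j)$ and $k=\lfloor\min\{\xi_n,\chi_n\}/2\rfloor$. Since $\xi_n,\chi_n\ge2$, we have $k\ge n\min\{\alpha,\beta\}/3$. The variables
$$h_l:=\kappa(x_{2l-1},x_{2l})+\kappa(y_{2l-1},y_{2l})-2\kappa(x_{2l},y_{2l}),\qquad l\in[k],$$
are i.i.d. with mean $d$, and $|h_l|\le2\Theta$.

Let $\psi(s)=\log\mathbb E\,e^{s(h_1-d)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(s)\le4\Theta^2$ because $\psi''(s)$ is the variance of $h_1$ under an exponentially tilted law. Thus $\psi(s)\le2\Theta^2s^2$ for all real $s$.

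Averaging $\frac1k\sum_lh_l$ over all reorderings of the $\xi_n$ symbols $x_l$ and of the $\chi_n$ symbols $y_l$ gives exactly $S$. All the reordered copies have the same law, so Jensen's inequality yields
$$\mathbb E\,e^{sk(S-d)}\le e^{k\psi(s)}\le e^{2k\Theta^2s^2}.$$
For $\delta\ge0$ and either sign, Markov's inequality with $s=\pm\delta/(4\Theta^2)$ gives
$$\mathbb P\{\pm(S-d)\ge\delta\}\le e^{-k\delta^2/(8\Theta^2)}\le e^{-nc\delta^2}. \tag{10}$$
A matched pair has $d=0$, which gives (7). An unmatched pair has $d\ge\Delta$, which gives (8) for $\lambda<\Delta$. For $\lambda\ge\Delta$, (8) is trivial. ∎

Now count the scores that fall on the wrong side of $\lambda$ from time $N-1$ on:
$$U(\lambda):=\sum_{n\ge N-1}\ \sum_{(i,j)\in\mathcal A}\mathbf 1\{S_{ij}(n)\ge\lambda\},\qquad V(\lambda):=\sum_{n\ge N-1}\ \sum_{(i,j)\notin\mathcal A}\mathbf 1\{S_{ij}(n)\le\lambda\}.$$
These counts depend on the infinite sequences and not on any test. Summing Lemma 1 and using $g(n)\le g(N-1)$, we get
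$$\mathbb E[U(\lambda)]\le K\rho_N(a(\lambda)),\qquad\mathbb E[V(\lambda)]\le\bar K\rho_N(b(\lambda)). \tag{11}$$
By (5), $-\frac1N\log\rho_N(r)\to r$ for every $r>0$. Markov's inequality therefore gives
$$\operatorname{ex}\big(\mathbb P\{U(\lambda)\ge1\}\big)\ge a(\lambda),\qquad\operatorname{ex}\big(\mathbb P\{V(\lambda)\ge1\}\big)\ge b(\lambda), \tag{12}$$
where the case of a zero rate is trivial.

### B. Proof of Theorem 1 (Fixed-Length Test)

*1) Discrete Observed Sequences.* Fix $0\le r<E^{\rm f}$. By (4), $\mu_{\alpha,\beta}$ is positive on the compact set $\{z:J(z)\le r\}$. By uniform continuity, $\mu_{\xi_N/N,\,\chi_N/N}$ is also positive on this set for all large $N$.

Let $\hat z$ be the tuple of types observed at time $N$. The test is correct whenever $\mu_{\xi_N/N,\,\chi_N/N}(\hat z)>0$. So for large $N$, Markov's inequality, independence and (9) give
$$\theta\le\mathbb P\{J(\hat z)>r\}\le e^{-Nr}\,\mathbb E\,e^{NJ(\hat z)}\le e^{-Nr}\big[(\xi_N+1)^{M_1}(\chi_N+1)^{M_2}\big]^{|\mathcal X|-1}.$$
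Thus $\operatorname{ex}(\theta)\ge r$. Let $r\uparrow E^{\rm f}$.

*2) Continuous Observed Sequences.* If $U(\Delta/2)=V(\Delta/2)=0$, then $\Delta/2$ separates the matched scores from the unmatched scores, and the test is correct. By (12),
$$\operatorname{ex}(\theta)\ge\min\{a(\Delta/2),b(\Delta/2)\}=c\Delta^2/4 .$$
This is the stated bound. ∎

### C. Proof of Theorem 2 (Sequential Test)

At each time when the test continues, one of the $K$ matched scores is at least $\lambda$. Hence
$$\tau\le N-1+U(\lambda).$$
When the test stops, its $K$ output pairs all have scores below $\lambda$. A wrong output contains an unmatched pair, and so forces $V(\lambda)\ge1$. Apply (11) and (12). ∎

## VI. Proofs for Unknown Number of Matches

### A. Proof of Theorem 3 (Fixed-Length Test)

Run $\Phi^{\rm u}_{\rm s}$ with $\lambda_1=\lambda_2=\lambda$ and with $N+1$ in place of $N$. It stops at time $N$ and coincides with $\Phi^{\rm u}_{\rm f}$. Shifting $N$ by one does not change an exponent, so Theorem 3 follows from Theorem 4, which we prove next. ∎

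### B. Proof of Theorem 4 (Sequential Test)

At each time when the test continues, some score lies in $(\lambda_1,\lambda_2]$. That score is counted by $U(\lambda_1)$ if its pair is matched, and by $V(\lambda_2)$ otherwise. Hence
$$\tau\le N-1+U(\lambda_1)+V(\lambda_2),$$
and (11) gives (6).

When the test stops, the pairs in $\hat{\mathcal A}$ have scores at most $\lambda_1$, and all other pairs have scores above $\lambda_2$. Hence
$$\hat{\mathcal A}\not\subseteq\mathcal A\ \Longrightarrow\ V(\lambda_1)\ge1,\qquad\qquad\mathcal A\not\subseteq\hat{\mathcal A}\ \Longrightarrow\ U(\lambda_2)\ge1 .$$
A false alarm implies the first event, a false reject implies the second, and a mismatch implies at least one of them. The three exponent bounds follow from (12). ∎

## VII. Conclusion

The guarantees for the four tests of [1] follow from two elementary moment bounds and two counts. Theorems 2–4 use the scoring function only through Lemma 1. They therefore hold for any score satisfying (7) and (8) with a nonincreasing $g$ that tends to zero. We have not optimized the MMD constant, and we do not determine the exact exponents for continuous sequences.

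## Appendix: Why the Corrections Are Needed

### A. The Exponent (4) Is Exact

Suppose that $\mathcal X$ is finite and all the laws have full support, so that $J$ is continuous. We show that $-\frac1N\log\theta\to E^{\rm f}$ for $\Phi_{\rm f}$.

Let $z$ attain (4). At $z$, some unmatched pair has a value of $G_{\alpha,\beta}$ no larger than that of some matched pair. Each of these two pairs has a component that the other lacks. If the two values are equal, we break the tie as follows.

- If they are positive, move such a component of the unmatched pair slightly toward its partner. Its value strictly decreases, because $G_{\alpha,\beta}$ is convex and vanishes on the diagonal.
- If they are zero, move such a component of the matched pair slightly. Its value becomes positive.

Thus there are tuples $z'$ arbitrarily close to $z$ with $\mu_{\alpha,\beta}(z')<0$.

Choose tuples of types $z_N\to z'$. For large $N$, the test errs whenever $\hat z=z_N$. An i.i.d. sample of length $m$ from $P$ has a given type $T$ with probability at least $(m+1)^{-|\mathcal X|}e^{-mD(T\|P)}$ [14, Theorem 11.1.4]. Hence $\limsup_N-\frac1N\log\theta\le J(z')$. Let $z'\to z$ and combine with Theorem 1.

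### B. A Counterexample to the Other Formula

The definition in [1, Eq. (21)] lets four types vary independently, even when the two pairs being compared share a sequence. Take
$$M_1=2,\quad M_2=K=1,\quad \alpha=2,\quad\beta=1,\quad P_1=Q_1=\mathrm{Bern}(\tfrac14),\quad P_2=\mathrm{Bern}(\tfrac34).$$
We identify a Bernoulli law with its parameter. By symmetry, $(\Omega_1,\Omega_2,\Psi_1)=(\frac14,\frac34,\frac12)$ has margin zero. By part A, the true exponent is
$$E^{\rm f}\le D(\tfrac12\|\tfrac14)=\tfrac12\log\tfrac43<\tfrac16 .$$

On the other hand, [1, Eq. (21)] is the minimum of
$$\big[2D(\Omega_1\|\tfrac14)+D(\Psi_1\|\tfrac14)\big]+\big[2D(\Omega_2\|\tfrac34)+D(\Psi_2\|\tfrac14)\big]$$
subject to $G_{2,1}(\Omega_1,\Psi_1)\ge G_{2,1}(\Omega_2,\Psi_2)$. Pinsker's inequality $D(x\|p)\ge2(x-p)^2$ and the Cauchy–Schwarz inequality give
$$2D(x\|p)+D(y\|q)\ge\tfrac43\big((x-y)-(p-q)\big)^2 .$$
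Put $w=\Omega_2-\Psi_2$. By (1) and the constraint, the first bracket is at least $G_{2,1}(\Omega_2,\Psi_2)\ge\frac43w^2$. The second bracket is at least $\frac43(w-\frac12)^2$. Their sum is at least $\frac16$, which exceeds the true exponent.

### C. The Side Conditions

Take $M_1=M_2=K=1$ and $\alpha=\beta=\lambda=1$, with $P_1=Q_1$ uniform on $\mathcal X$. The printed stopping time condition in [1, Theorem 2] does not involve $|\mathcal X|$ and holds for all large $N$. Fix such an $N$ and let $|\mathcal X|\to\infty$. With probability tending to one, the first $N+1$ symbols of $X_1$ and of $Y_1$ have no letter in common. In that case $S_{11}(n)=2\log2>1$ for all $n\le N+1$, so $\tau\ge N+2$. Thus $\mathbb E[\tau]>N$ for large alphabets, and $g$ must depend on $|\mathcal X|$. The same example applies to Theorem 4 with $\lambda_1=1$ and $\lambda_2=2$.

If $r<g(N-1)$, the fraction in (5) is negative while the series diverges. The stopping time conditions must therefore be read with positive denominators.

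Finally, let $\mathcal X$ be continuous, $\mathcal A=\emptyset$ and $\lambda>\Delta$. By (10), $\Phi^{\rm u}_{\rm f}$ outputs a pair attaining $\Delta$ with probability tending to one. Hence $\eta\to1$, and the positive part in (3) cannot be dropped.
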